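\documentclass[final]{siamltex}

\usepackage{amssymb}
\usepackage[leqno]{amsmath}
\usepackage{enumerate}

\newtheorem{remark}[theorem]{Remark}
\newcommand{\dbar}{\bar\partial}
\newcommand{\scurl}{\nabla^s\times}
\newcommand{\rot}{\operatorname{rot}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\Pbar}{\overline{P}_1}

\title{Sharp Rates and Lower Bounds for Hellan-Herrmann-Johnson Multigrid as the Poisson Ratio Tends to One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Chen, Hu and Huang gave a uniformly convergent V-cycle for the Hellan-Herrmann-Johnson (HHJ) discretization of clamped Kirchhoff plates with Poisson ratio $0\le\nu<1/2$. The model is well posed for all $\nu\in[0,1)$. For constant $\nu$ in this range, uniformly refined meshes, any fixed degree $r$ and any fixed number of smoothing steps, we determine every eigenvalue of the preconditioned operator up to constant factors. One minus the contraction number of the V-cycle has the exact order $1-\nu+h^{2r}$. The two-grid method is uniform in $\nu$ and $h$, but the cycle with $\gamma$ recursive calls is uniform if and only if $\gamma>4^r$, while linear cost requires $\gamma\le3$. If $1-\nu\le h^{2r}$ and there are $N$ unknowns, the least number of exact patch solves that halves every error, over all possible sequences of such solves, has order $N\log^2N$ for $r=1$ and $N^r$ for $r\ge2$. For $r=1$, an overweighted cycle is uniform at linear cost. The proofs rest on a sharp discrete Korn inequality for the Cauchy-Riemann operator.
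\end{abstract}

\begin{keywords}
Kirchhoff plates, Hellan-Herrmann-Johnson mixed method, multigrid method, Poisson ratio, lower bound, trace-free Korn inequality
\end{keywords}

\section{Introduction}
We study how the Poisson ratio $\nu$ affects multigrid solvers for the Hellan-Herrmann-Johnson (HHJ) mixed method (cf.~\cite{Johnson1973}) for a clamped Kirchhoff plate.

Chen, Hu and Huang~\cite{CHH} solve the HHJ system by a V-cycle that relaxes on vertex patches inside the kernel of the discrete equilibrium operator. Their convergence theorem needs only one smoothing step and no full regularity, and it assumes $0\le\nu<1/2$. The bound $1/2$ comes from three-dimensional isotropic solids. The plate model itself is positive definite for $|\nu|<1$, and its bending energy tends to $\int(\Delta u)^2$ as $\nu\to1$. It is natural to ask whether the uniform convergence extends to $0\le\nu<1$ and, if not, whether a stronger cycle restores it.

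The moments in the kernel are the symmetric curls of continuous piecewise polynomial fields $\phi$ of degree $r$, where $r$ is the degree of the deflection (cf.~\cite{CHH,KRZ}). If $\phi$ is read as a complex function, its energy is proportional to
\begin{equation}\label{intro:energy}
\|\dbar\phi\|_0^2+\frac{1-\nu}{4(1+\nu)}\|\rot\phi\|_0^2,
\end{equation}
and no boundary condition is imposed on $\phi$. After a rotation of $\phi$, this is the traction problem of plane elasticity with a small ratio $(1-\nu)/(1+\nu)$ of bulk to shear modulus. Its limit is the energy of least squares conformal maps~\cite{LPRM}.

Robust multigrid for elasticity has mostly been studied in the opposite, incompressible limit (cf.~\cite{Schoberl,FMSW}), which is $\nu\to-1$ here and which we do not treat. The guiding condition there is that the subspaces of the method split the kernel of the limiting form~\cite{Schoberl,LWXZ}. That condition holds for \eqref{intro:energy} as $\nu\to1$: the discrete kernel consists of the holomorphic polynomials of degree at most $r$, and these lie in the coarsest space. The continuous kernel, however, contains all holomorphic $H^1$ functions, which is why the trace-free Korn inequality fails in the plane (cf.~\cite{CapHu}). The closest negative result that we know is due to Lee and Park~\cite{LeePark}. They show, for Raviart-Thomas and PEERS stresses, that approximations of a continuous deviatoric kernel defeat a vertex patch smoother in a joint limit of mesh size and parameter.

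We shall show that for the HHJ method the smoother is adequate, since the two-grid method converges uniformly, and that the recursion nevertheless fails at a rate which can be found exactly. Let $\nu\in[0,1)$ be constant and let the mesh be refined uniformly. Let $E$ be the error operator of the symmetric cycle with $\gamma$ recursive calls, and let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $I-E$, so that the contraction number is $1-\lambda_1$. With $\delta_n=\min\{1,\,1-\nu+(nh)^{2r}\}$, Theorem~\ref{thm:main} gives
\begin{equation}\label{intro:main}
\lambda_n\eqsim
\begin{cases}
\delta_n^{\,1-\log\gamma/\log 4^r}, & \gamma<4^r,\\
(1+|\log\delta_n|)^{-1}, & \gamma=4^r,\\
1, & \gamma>4^r.
\end{cases}
\end{equation}
The constants depend only on the coarsest mesh, $r$, $\gamma$ and the number of smoothing steps. Thus $\lambda_1\eqsim1-\nu+h^{2r}$ for the V-cycle, and $\lambda_1\eqsim(1-\nu)^{1-1/(2r)}+h^{2r-1}$ for the W-cycle. Uniform convergence needs five recursive calls for $r=1$ and seventeen for $r=2$, whereas linear cost allows three. Deflating a fixed number of modes does not change the order of $\lambda_1$.

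We then drop the cycle structure and allow the exact patch solves of~\cite{CHH} in any order and with any repetitions. When $1-\nu\le h^{2r}$, the least number of solves that halves every error has order
\[
N\log^2N\quad(r=1),\qquad N^r\quad(r\ge2),
\]
where $N\eqsim h^{-2}$ is the number of unknowns (Theorem~\ref{thm:count}). We also find the exact rate when the lowest order method, solved exactly, serves as the coarse level of a higher order one, a combination suggested in~\cite[Section~4.2]{CHH} (Theorem~\ref{thm:twolevel}).

The reason for the threshold $4^r$ is that the interpolant of a holomorphic function has Cauchy-Riemann energy of order $h^{2r}$, so each coarser level finds it about $4^r$ times stiffer. Deficient coarse grid corrections of this kind are known from the Fourier analysis of nonelliptic problems by Brandt and Yavneh~\cite{BrandtYavneh,Yavneh}, who also proposed overweighting as a remedy. Here the operator stays uniformly elliptic in the interior, and the deficiency comes from the clamped boundary. General criteria for passing from two grids to W- and V-cycles are given in~\cite{Notay,NapovNotay}.

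Our analysis includes the polynomial cycles that go back to Axelsson and Vassilevski~\cite{AV}. For $r=1$, three coarse corrections with step lengths $2,2,1$ give a uniform method of linear cost. This agrees with what their theory and the bound $3/4$ for the squared Cauchy-Schwarz constant of linear elasticity elements~\cite{AM} lead one to expect. For $r\ge2$ we prove that no cubic cycle polynomial with values in $[0,1]$ is uniform (Corollary~\ref{cor:threshold}).

Section~2 describes the cycles and characterizes each by a weighted multilevel norm. Section~3 proves the discrete Korn inequality and constructs the modes for which it is sharp. The convergence rates and the complexity bound are derived in Section~4.

\section{Multigrid Cycles for the Plate Bending Problem}
Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected Lipschitz polygon. The moment $\sigma$ and the deflection $u$ of the clamped plate satisfy
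\[
\mathcal C\sigma=-\nabla^2u,\quad \operatorname{div}\operatorname{div}\sigma=-f\ \text{ in }\Omega,\qquad u=\partial_nu=0\ \text{ on }\partial\Omega,
\]
where $\mathcal C\tau=\frac1{1-\nu}\tau-\frac{\nu}{1-\nu^2}(\operatorname{tr}\tau)\mathcal I$. Throughout, $\nu\in[0,1)$ is constant and $\varepsilon:=1-\nu$.

\subsection{The HHJ Method and Its Potentials}
Fix a triangulation $\cT_1$ of $\Omega$ and an integer $r\ge1$. Obtain $\cT_2,\dots,\cT_J$, $J\ge2$, by repeatedly joining edge midpoints. The triangles of $\cT_k$ have diameter comparable to $h_k:=2^{-k}$, and we put $h:=h_J$. Constants hidden in $\lesssim$, $\gtrsim$ and $\eqsim$ may depend on $\cT_1$, on $r$, and on the number $m$ and the polynomial $q$ of Section~\ref{sec:cycles}. They never depend on $\nu$ or on the levels.

The HHJ method on $\cT_k$ uses continuous deflections of degree $r$ and symmetric moments of degree $r-1$ with continuous normal-normal component. Let $\cK_k$ be the space of discrete moments that satisfy the homogeneous discrete equilibrium equation. After one Poisson solve, computing the moment amounts to solving a linear system on $\cK_J$ for the form $a(\sigma,\tau)=\int_\Omega\mathcal C\sigma:\tau\,{\rm d}x$; see~\cite[Section~4.1]{CHH}.

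Let $\cS_k$ be the space of continuous vector fields of piecewise degree at most $r$ on $\cT_k$. Let $\omega_{k,i}$ be the union of the closed triangles at the $i$th vertex, $1\le i\le N_k$, and let $\cS_{k,i}$ consist of the fields in $\cS_k$ supported in $\omega_{k,i}$. Write $\scurl\phi$ for the symmetric part of the row-wise curl, and set $\cK_{k,i}:=\scurl\cS_{k,i}$. We identify $\phi$ with $\phi_1+\mathrm i\phi_2$ and $x$ with $z=x_1+\mathrm ix_2$. All dimensions are counted over $\mathbb R$.

We use the following facts from~\cite[Lemmas~2.6 and~3.1, Theorems~3.3 and~3.8]{CHH}, none of which involves $\nu$.
\begin{enumerate}[(F1)]
\item $\cK_k=\scurl\cS_k$, and the kernel of $\scurl$ is $\Pbar=\{c+tz:c\in\mathbb C,\ t\in\mathbb R\}$.
\item $\min_{p\in\Pbar}\|\phi-p\|_1\lesssim\|\scurl\phi\|_0$ for all $\phi\in H^1(\Omega;\mathbb C)$.
\item $\|\sum_{k,i}\tau_{k,i}\|_0^2\lesssim\sum_{k,i}\|\tau_{k,i}\|_0^2$ for all $\tau_{k,i}\in\cK_{k,i}$.
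\item Each $\tau\in\cK_J$ is a sum of elements $\tau_{k,i}\in\cK_{k,i}$ with $\sum_{k,i}\|\tau_{k,i}\|_0^2\lesssim\|\tau\|_0^2$.
\end{enumerate}

By (F1) we may identify $\cK_k$ with $\cS_k/\Pbar$ and denote a moment by any of its potentials. Put $\dbar=\frac12(\partial_1+\mathrm i\partial_2)$ and $\rot\phi=\partial_1\phi_2-\partial_2\phi_1$. For $\tau=\scurl\phi$ we have $|\operatorname{dev}\tau|^2=2|\dbar\phi|^2$ and $|\operatorname{tr}\tau|=|\rot\phi|$. Moreover $\mathcal C\tau:\tau=\frac{|\operatorname{dev}\tau|^2}{1-\nu}+\frac{(\operatorname{tr}\tau)^2}{2(1+\nu)}$. Hence the rescaled inner product $A:=\frac{1-\nu}2a$ has the norm
\[
\|\phi\|_A=\|\mathcal D\phi\|_0,\qquad \mathcal D\phi:=\Big(\dbar\phi,\ \sqrt{\tfrac{1-\nu}{4(1+\nu)}}\,\rot\phi\Big).
\]
Together with (F2), this gives
\begin{equation}\label{eq:energy}
\|\dbar\phi\|_0^2+\varepsilon\min_{p\in\Pbar}\|\phi-p\|_1^2\lesssim\|\phi\|_A^2\lesssim\|\dbar\phi\|_0^2+\varepsilon|\phi|_1^2 .
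\end{equation}
Adjoints refer to $A$, and for a self-adjoint operator $X$ we write $X[\phi]:=A(X\phi,\phi)$.

\subsection{The Cycles}\label{sec:cycles}
Let $P_k$ and $P_{k,i}$ be the $A$-orthogonal projections onto $\cK_k$ and $\cK_{k,i}$. A \emph{patch solve} multiplies the error by $I-P_{k,i}$, where $k\ge2$. For fixed $m\ge1$, the error operator of $m$ smoothing steps is
\[
G_k:=\big((I-P_{k,N_k})\cdots(I-P_{k,1})\big)^m .
\]
Let $q$ be a polynomial such that
\begin{equation}\label{eq:q}
q(0)=0,\qquad 0<q(t)\le1\quad\text{for }0<t\le1.
\end{equation}
The error operator $I-T_k$ of the cycle on $\cK_k$ is defined by
\begin{equation}\label{eq:cycle}
T_1=I,\qquad I-T_k=G_k^*\big(I-q(T_{k-1})P_{k-1}\big)G_k .
\end{equation}
Each level makes $\deg q$ recursive calls, so the cost is $O(h^{-2})$ exactly when $\deg q\le3$. The choice $q(t)=1-(1-t)^\gamma$ is the \emph{$\gamma$-cycle}. For $\gamma=1$ it is Algorithm~1 of~\cite{CHH} with $m_1=m_2=m$, and for $\gamma=2$ it is the W-cycle.

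Put $\mu:=q'(0)$. We call $q$ \emph{admissible} if \eqref{eq:q} holds and either $q(t)=t$, or else $\mu>1$, $q''(0)<0$ and $q(t)<\mu t$ on $(0,1]$. Then
\begin{equation}\label{eq:g}
\frac1{q(t)}=\frac1{\mu t}+g(t),\qquad g(t)\eqsim\mu-1\quad\text{on }(0,1],
\end{equation}
because in the second case $g$ extends to a positive continuous function on $[0,1]$. The $\gamma$-cycle is admissible with $\mu=\gamma$. The cycle with step lengths $2,2,1$,
\begin{equation}\label{eq:qstar}
q_*(t)=1-(1-2t)^2(1-t)=5t-8t^2+4t^3,
\end{equation}
is admissible with $\mu=5$.

\subsection{Equivalent Norms}
We use the standard formula for the inverse of a sum (cf.~\cite{XZ}). If the $Y_j$ are positive definite and $Y=\sum_jX_jY_jX_j^*$ is invertible, then
\begin{equation}\label{eq:inverse}
Y^{-1}[\phi]=\min\Big\{\sum_jY_j^{-1}[y_j]:\ \sum_jX_jy_j=\phi\Big\}.
\end{equation}
On $\cK_k$, $k\ge2$, set $B_k:=\sum_iP_{k,i}$, $R_k:=I-G_k^*G_k$ and
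\[
\|\phi\|_{(k)}^2:=B_k^{-1}[\phi]=\min\Big\{\sum_i\|\chi_i\|_A^2:\ \chi_i\in\cK_{k,i},\ \sum_i\chi_i=\phi\Big\}.
\]
The next three lemmas are of a familiar type (cf.~\cite{Xu1992,Zikatanov}). We prove them because their constants must be independent of $\nu$.

\begin{lemma}\label{lem:product}
Let $\Pi_1,\dots,\Pi_n$ be $A$-orthogonal projections and $E=(I-\Pi_n)\cdots(I-\Pi_1)$. The corrections $c_j=\Pi_j(I-\Pi_{j-1})\cdots(I-\Pi_1)\phi$ satisfy
\[
\|\phi\|_A^2-\|E\phi\|_A^2=\sum_j\|c_j\|_A^2\le4\sum_j\|\Pi_j\phi\|_A^2 .
\]
\end{lemma}
\begin{proof}
The equality is the Pythagorean theorem. Since $E\phi=\phi-\sum_jc_j$, the left side is at most $2\sum_jA(\phi,c_j)=2\sum_jA(\Pi_j\phi,c_j)$. Now apply the Cauchy-Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:smoother}
For $k\ge2$ and $\phi\in\cK_k$,
\[
R_k[\phi]\eqsim B_k[\phi]\le3\|\phi\|_A^2,\qquad \|\phi\|_A^2\le3\|\phi\|_{(k)}^2,\qquad \|(I-G_k^*)\phi\|_{(k)}^2\lesssim B_k[\phi].
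\]
\end{lemma}
\begin{proof}
We have $\|P_{k,i}\phi\|_A\le\|\mathcal D\phi\|_{0,\omega_{k,i}}$, and each triangle lies in three patches. Thus $B_k\le3I$, which also gives the second assertion. Lemma~\ref{lem:product} yields $R_k\le4mB_k$. Conversely, the corrections of the first sweep satisfy $P_{k,i}\phi=P_{k,i}\sum_{j\le i}c_j$, so
\[
B_k[\phi]\le\sum_i3\sum_{j\le i}\|\mathcal Dc_j\|_{0,\omega_{k,i}}^2\le9\sum_j\|c_j\|_A^2\le9R_k[\phi].
\]
Finally, $(I-G_k^*)\phi$ is the sum of the corrections of $m$ reversed sweeps. Grouping them by patch and using Lemma~\ref{lem:product} bounds its squared norm by $4m^2B_k[\phi]$.
\end{proof}

\begin{lemma}\label{lem:scs}
If $1\le l<k$ and $\phi\in\cK_l$, then $B_k[\phi]\lesssim2^{l-k}\|\phi\|_A^2$.
\end{lemma}
\begin{proof}
The field $v=\mathcal D\phi$ is polynomial on each $K\in\cT_l$. If $\omega_{k,i}$ lies in the interior of $K$, then $\mathcal D\chi$ has mean zero for $\chi\in\cS_{k,i}$, and so $\|P_{k,i}\phi\|_A\lesssim h_k|v|_{1,\omega_{k,i}}$. By the inverse inequality, these patches contribute $O(4^{l-k})\|v\|_0^2$. The other patches cover a fraction $O(2^{l-k})$ of each $K$. Since $|K|\,\|v\|_{L^\infty(K)}^2\lesssim\|v\|_{0,K}^2$, they contribute $O(2^{l-k})\|v\|_0^2$.
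\end{proof}

For $\mu\ge1$ and $\phi\in\cK_J$, define
\begin{equation}\label{eq:norm}
\tn{\phi}_\mu^2:=\min\Big\{\mu^{1-J}\|w_1\|_A^2+\sum_{k=2}^J\mu^{k-J}\Big(\|w_k-w_{k-1}\|_{(k)}^2+(\mu-1)\|w_{k-1}\|_A^2\Big)\Big\},
\end{equation}
where the minimum is over all $w_k\in\cK_k$ with $w_J=\phi$.

\begin{theorem}[Norm of a cycle]\label{thm:norm}
For admissible $q$, the spectrum of $T_J$ lies in $(0,1]$, and $T_J^{-1}[\phi]\eqsim\tn{\phi}_\mu^2$ for all $\phi\in\cK_J$.
\end{theorem}
\begin{proof}
By \eqref{eq:cycle}, $T_k=R_k+G_k^*q(T_{k-1})P_{k-1}G_k$. Induction gives $0<R_k\le T_k\le I$. From \eqref{eq:inverse} and \eqref{eq:g},
\[
T_k^{-1}[w_k]=\min_{w_{k-1}\in\cK_{k-1}}\Big\{R_k^{-1}[w_k-G_k^*w_{k-1}]+g(T_{k-1})[w_{k-1}]+\mu^{-1}T_{k-1}^{-1}[w_{k-1}]\Big\}.
\]
We first iterate this identity down to $T_1=I$, and only then use $R_k^{-1}\eqsim B_k^{-1}$ and $g\eqsim\mu-1$. In this way no constants accumulate. We find that $T_J^{-1}[\phi]$ is equivalent to the minimum in \eqref{eq:norm} with $w_k-w_{k-1}$ replaced by $w_k-G_k^*w_{k-1}$. By Lemma~\ref{lem:smoother}, the difference of these two elements satisfies
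\begin{equation}\label{eq:swap}
\|(I-G_k^*)w_{k-1}\|_{(k)}^2\lesssim B_k[w_{k-1}]\le3\|w_{k-1}\|_A^2 .
\end{equation}
If $\mu>1$, the last term occurs in both minima, and the theorem follows.

Let $\mu=1$, and put $d_1=w_1$ and $d_k=w_k-w_{k-1}$. Lemma~\ref{lem:scs} gives $B_k[w_{k-1}]^{1/2}\lesssim\sum_{l<k}2^{(l-k)/2}\|d_l\|_A$. By Young's inequality,
\[
\sum_{k=2}^JB_k[w_{k-1}]\lesssim\sum_{l=1}^J\|d_l\|_A^2\le\|w_1\|_A^2+3\sum_{l=2}^J\|d_l\|_{(l)}^2 .
\]
With \eqref{eq:swap}, this proves $T_J^{-1}[\phi]\lesssim\tn{\phi}_1^2$. For the converse, note that $I-T_J=E^*E$ with $E=(I-P_1)G_2\cdots G_J$ acting on $\cK_J$. Lemma~\ref{lem:product} gives $T_J\le4m(P_1+\sum_{k\ge2}\sum_iP_{k,i})$, and \eqref{eq:inverse} then gives $T_J^{-1}[\phi]\ge\tn{\phi}_1^2/(4m)$.
\end{proof}

\section{Discrete Korn Inequality and Slow Modes}
This section compares the energy with the distance to a coarser space,
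\[
D_l(\phi):=\min_{w\in\cS_l}|\phi-w|_1 .
\]
This seminorm is nonincreasing in $l$ and vanishes on $\Pbar$. The $L^2$ projection $Q_l$ onto $\cS_l$ reproduces $\cS_l$, so its usual error estimates on quasi-uniform meshes give
\begin{equation}\label{eq:Q}
h_l^{-1}\|\phi-Q_l\phi\|_0+|\phi-Q_l\phi|_1\lesssim D_l(\phi).
\end{equation}
We write $\mathbb P_r$ for the complex polynomials in $z$ and $\bar z$ of degree at most $r$, and $\mathbb H_r$ for those in $z$ alone.

\subsection{Local Estimates}
On a single patch the energy does not degenerate.

\begin{lemma}\label{lem:local}
For $k\ge2$, $\chi\in\cS_{k,i}$ and $d_k\in\cS_k$, we have
\begin{gather}
h_k^{-1}\|\chi\|_0+|\chi|_1\lesssim\|\dbar\chi\|_0,\label{eq:local}\\
\|d_k\|_{(k)}\lesssim h_k^{-1}\|d_k\|_0,\qquad D_1\Big(\sum_{k=2}^Jd_k\Big)^2\lesssim\sum_{k=2}^J\|d_k\|_{(k)}^2 .\label{eq:sum}
\end{gather}
\end{lemma}
\begin{proof}
Since $k\ge2$, some triangle does not belong to $\omega_{k,i}$. If $\dbar\chi=0$, then $\chi$ is holomorphic in $\Omega$ and vanishes on that triangle, so $\chi=0$. Up to translation and dilation, there are only finitely many spaces $\cS_{k,i}|_{\omega_{k,i}}$. Equivalence of norms gives \eqref{eq:local}.

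For the first bound in \eqref{eq:sum}, expand $d_k$ in the nodal basis, assign each basis function to a patch containing its support, and use $\|\cdot\|_A\lesssim|\cdot|_1$. For the second, let $\chi_{k,i}\in\cS_{k,i}$ attain $\|d_k\|_{(k)}$. By (F2) and (F3), the left side is $\lesssim\sum_{k,i}|\chi_{k,i}|_1^2$, and \eqref{eq:local} applies.
\end{proof}

\subsection{Discrete Korn Inequality}
Globally, a factor $2^r$ is lost on each level.

\begin{theorem}[Discrete Korn inequality]\label{thm:korn}
For $1\le l\le k$,
\[
D_l(\phi)\lesssim2^{r(k-l)}\|\dbar\phi\|_0\qquad\forall\,\phi\in\cS_k .
\]
\end{theorem}
\begin{proof}
By a theorem of Veeser~\cite{Veeser}, global and elementwise best approximations of gradients by Lagrange elements are equivalent:
\[
D_l(\phi)^2\lesssim\sum_{K\in\cT_l}\min_{p\in\mathbb P_r}|\phi-p|_{1,K}^2 .
\]
It therefore suffices to find, for each $K\in\cT_l$, a $p\in\mathbb H_r$ with $|\phi-p|_{1,K}\lesssim t^{-r}\|\dbar\phi\|_{0,K}$, where $t=2^{l-k}$. This inequality is invariant under dilation. So let $K$ have unit diameter, and let $K'$ run over its subtriangles on level $k$, which have diameter $t$.

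The kernel of $\dbar$ on $\mathbb P_r$ is $\mathbb H_r$. By scaling, there are $p_{K'}\in\mathbb H_r$ with
\begin{equation}\label{eq:pK}
\|\phi-p_{K'}\|_{L^\infty(K')}+|\phi-p_{K'}|_{1,K'}\lesssim\|\dbar\phi\|_{0,K'} .
\end{equation}
Suppose that $K'$ and $K''$ share an edge $e$. Continuity of $\phi$ and \eqref{eq:pK} bound $p_{K'}-p_{K''}$ on $e$. The complex derivatives of a holomorphic function have the same moduli as its tangential derivatives. The inverse inequality on $e$ thus gives
\begin{equation}\label{eq:jump}
\|p_{K'}^{(j)}-p_{K''}^{(j)}\|_{L^\infty(e)}\lesssim t^{-j}\|\dbar\phi\|_{0,K'\cup K''},\qquad 0\le j\le r .
\end{equation}

Choose $p\in\mathbb H_r$ so that the piecewise polynomials $v_j|_{K'}:=p_{K'}^{(j)}-p^{(j)}$, $1\le j\le r$, have mean zero on $K$. This is a triangular system for the coefficients of $p$. The broken Poincar\'e inequality~\cite{Brenner} states that a piecewise $H^1$ function $v$ of mean zero satisfies
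\[
\|v\|_{0,K}^2\lesssim\sum_{K'}|v|_{1,K'}^2+\sum_e|e|^{-1}\|[v]\|_{0,e}^2 ,
\]
where $[v]$ is the jump across an interior edge $e$. With \eqref{eq:jump} and $v_{r+1}:=0$, it yields
\[
\|v_j\|_{0,K}\lesssim\|v_{j+1}\|_{0,K}+t^{-j}\|\dbar\phi\|_{0,K},\qquad 1\le j\le r .
\]
Hence $\|v_1\|_{0,K}\lesssim t^{-r}\|\dbar\phi\|_{0,K}$. By \eqref{eq:pK}, $|\phi-p|_{1,K}\lesssim\|\dbar\phi\|_{0,K}+\|v_1\|_{0,K}$, which is the required bound.
\end{proof}

For $n\ge1$, set
\[
\delta_n:=\min\{1,\ \varepsilon+(nh)^{2r}\}.
\]

\begin{lemma}\label{lem:codim}
For each $n\ge1$, there is a subspace of $\cK_J$ of codimension less than $n$ on which $D_1(\phi)^2\lesssim\delta_n^{-1}\|\phi\|_A^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:energy} and Theorem~\ref{thm:korn},
\begin{equation}\label{eq:D1}
D_1(\phi)^2\lesssim\min\{\varepsilon^{-1},h^{-2r}\}\,\|\phi\|_A^2\qquad\forall\,\phi\in\cK_J .
\end{equation}
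The boundary traces of $\cS_l$ form a space of dimension $b2^l$, where $b$ is $r$ times the number of boundary edges of $\cT_1$. If $n\le2b$, then \eqref{eq:D1} proves the lemma.

Otherwise let $l\le J$ be the largest level with $b2^l<n$. Consider the $\phi\in\cS_J$ with $Q_l\phi=0$ on $\partial\Omega$. Their classes form a subspace of $\cK_J$ of codimension less than $n$. Integration by parts gives $|w|_1=2\|\dbar w\|_0$ for $w\in H_0^1(\Omega;\mathbb C)$. By \eqref{eq:Q} and Theorem~\ref{thm:korn}, we obtain
\[
D_1(\phi)\le|\phi-Q_l\phi|_1+2\|\dbar Q_l\phi\|_0\lesssim D_l(\phi)+\|\dbar\phi\|_0\lesssim2^{r(J-l)}\|\phi\|_A .
\]
The choice of $l$ implies $2^{l-J}\gtrsim\min\{1,nh\}$. Combining this with \eqref{eq:D1} proves the claim.
\end{proof}

\subsection{Slow Modes}
For $K\in\cT_k$, put
\[
\eta_K(\phi):=h_k^{-1}\min_{p\in\mathbb P_r}\|\phi-p\|_{0,K} .
\]
The Poincar\'e inequality gives $\sum_{K\in\cT_k}\eta_K(\phi)^2\lesssim D_k(\phi)^2$. Let $y_K$ be the center of the inscribed disc of $K$. On that disc, $(z-y_K)^{r+1}$ is orthogonal to $\mathbb P_r$ and to all other powers of $z-y_K$. Testing with it shows that
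\begin{equation}\label{eq:eta}
\eta_K(F)\gtrsim h_k^{r+1}|F^{(r+1)}(y_K)|\qquad\text{for $F$ holomorphic on $K$}.
\end{equation}
The slow modes are interpolants of rational functions with a row of poles just outside one side of $\Omega$.

\begin{lemma}[Slow modes]\label{lem:slow}
There are integers $l_0,L_0\ge1$ and a constant $c_0>0$, depending only on $\cT_1$ and $r$, such that the following hold whenever $l\ge l_0$ and $L:=J-l\ge L_0$.
\begin{enumerate}[\rm(a)]
\item On a subspace of $\cK_J$ of dimension at least $c_02^l$,
\[
\|\phi\|_A^2\lesssim(\varepsilon+4^{-rL})\,D_l(\phi)^2 .
\]
\item Some $\phi_*\in\cK_J$ satisfies $\|\phi_*\|_A^2\lesssim2^l(\varepsilon+4^{-rL})$ and
\[
\sum_{K\in\cT_k}\eta_K(\phi_*)\gtrsim2^l\,2^{(1-r)(k-l)},\qquad l\le k\le J-L_0 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
A rigid change of the variable $z$ preserves holomorphy and Sobolev norms. We may thus use a coordinate in which $\Omega\cap\{|z|<3\varrho\}$ is the upper half disc, for some $\varrho>0$. Put $H=2^{-l}$, and take $l_0$ so large that $H\le\varrho$. Let $M\ge1$ be a constant to be fixed below. For the integers $j$ with $|j|MH\le\varrho$, define
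\[
z_j=jMH-\mathrm iH,\qquad F_j(z)=\frac{H^2}{(z-z_j)^2},\qquad F=\sum_j\alpha_jF_j,\quad\alpha_j\in\mathbb R .
\]
There are at least $\varrho2^l/M$ and at most $3\varrho2^l$ such indices. Also $|z-z_j|\ge H$ on $\overline\Omega$. We write $|\alpha|$ for the Euclidean norm of the coefficients.

We first bound $F$ from above. Let $f_j=H^2|z-z_j|^{-3}$. For $s\ge1$ we have $H^{s-1}|F_j^{(s)}|\le(s+1)!\,f_j$ on $\Omega$. Polar coordinates give $\int_\Omega f_j\le2\pi H$ and $\int_\Omega f_j^2\le\pi/2$. If $j\ne j'$, every point is at distance at least $MH|j-j'|/2$ from one of the two poles, so $\int_\Omega f_jf_{j'}\le32\pi|j-j'|^{-3}$. By the Schur test,
\begin{equation}\label{eq:Fupper}
|F|_1+H^r|F|_{r+1}\lesssim|\alpha| .
\end{equation}

Next we bound $D_l(F)$ from below. Let $K_j\in\cT_l$ contain the point $jMH$. For large $M$, these triangles are distinct. We have $H^{r+1}|F_j^{(r+1)}|=(r+2)!\,(H/|z-z_j|)^{r+3}$. Hence on $K_j$, with constants independent of large $M$,
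\begin{equation}\label{eq:dominant}
H^{r+1}|F_j^{(r+1)}|\eqsim1,\qquad H^{r+1}|F_{j'}^{(r+1)}|\lesssim(M|j-j'|)^{-4}\quad(j'\ne j).
\end{equation}
Fix $M$ so large that the sum of the second bounds over all $j'\ne j$ is at most half the lower bound in the first estimate. By the Schur test, the matrix with entries $H^{r+1}F_{j'}^{(r+1)}(y_{K_j})$ then has a uniformly bounded inverse. By \eqref{eq:eta},
\begin{equation}\label{eq:Flower}
D_l(F)^2\gtrsim\sum_j\eta_{K_j}(F)^2\gtrsim|\alpha|^2 .
\end{equation}

Let $\phi\in\cS_J$ be the Lagrange interpolant of $F$. From \eqref{eq:Fupper}, $|F-\phi|_1\lesssim2^{-rL}|\alpha|$. Since $\dbar F=0$, \eqref{eq:energy} gives
\begin{equation}\label{eq:small}
\|\phi\|_A^2\lesssim(\varepsilon+4^{-rL})|\alpha|^2 .
\end{equation}
For $L_0$ large, \eqref{eq:Flower} gives $D_l(\phi)\gtrsim|\alpha|$. In particular $\alpha\mapsto\phi$ is injective modulo $\Pbar$. This proves (a) with $c_0=\varrho/M$.

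For (b), take all $\alpha_j=1$ and call the interpolant $\phi_*$. The energy bound is \eqref{eq:small}. By \eqref{eq:dominant}, $H^{r+1}|F^{(r+1)}|\eqsim1$ throughout each $K_j$. For each of the $4^{k-l}$ triangles $K\in\cT_k$ in $K_j$, \eqref{eq:eta} and the interpolation estimate give
\[
\eta_K(F)\gtrsim(h_k/H)^{r+1},\qquad \eta_K(F-\phi_*)\lesssim(h/H)^{r+1}.
\]
After enlarging $L_0$, we obtain $\eta_K(\phi_*)\gtrsim2^{-(r+1)(k-l)}$ for $k\le J-L_0$. It remains to sum over $K$ and $j$.
\end{proof}

We will apply this lemma at the level $l(n)$, defined as the smallest integer $l\ge l_0$ with $c_02^l\ge n$ and $4^{r(l-J)}\ge\varepsilon$. By minimality,
\begin{equation}\label{eq:level}
4^{r(l(n)-J)}\eqsim\varepsilon+(nh)^{2r}.
\end{equation}
So either $L=J-l(n)\ge L_0$ and $\varepsilon\le4^{-rL}\eqsim\delta_n$, or else $\delta_n\eqsim1$.

\section{Convergence Rates and Lower Bounds}
We now combine the estimates of Section~3 with Theorem~\ref{thm:norm}. We treat the recursive cycles first, then two-level methods, and finally arbitrary sequences of patch solves.

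\subsection{The Spectrum of a Cycle}
For $0<\delta\le1$, set
\[
\Phi_\mu(\delta):=
\begin{cases}
\delta^{\,1-\log\mu/\log4^r}, & 1\le\mu<4^r,\\
(1+|\log\delta|)^{-1}, & \mu=4^r,\\
1, & \mu>4^r.
\end{cases}
\]

\begin{theorem}\label{thm:main}
Fix $\cT_1$, $r\ge1$, $m\ge1$ and an admissible polynomial $q$ with $\mu=q'(0)$. For every constant $\nu\in[0,1)$ and every $J\ge2$, the eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of $T_J$ satisfy
\[
\lambda_n\eqsim\Phi_\mu\big(\min\{1,\ 1-\nu+(nh)^{2r}\}\big),\qquad 1\le n\le\dim\cK_J .
\]
The constants are independent of $\nu$, $J$ and $n$. The contraction number of the cycle in the energy norm is $1-\lambda_1$.
\end{theorem}
\begin{proof}
The last statement holds because $0<T_J\le I$.

We first bound $\lambda_n$ from below. Let $\phi$ belong to the subspace of Lemma~\ref{lem:codim}. If $\mu=1$, let $w\in\cS_1$ attain $D_1(\phi)$, and decompose $\scurl(\phi-w)$ by (F4). Since $\|\chi\|_A\lesssim\|\scurl\chi\|_0$ for all $\chi$, this gives
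\[
\tn{\phi}_1^2\lesssim\|w\|_A^2+D_1(\phi)^2\lesssim\|\phi\|_A^2+D_1(\phi)^2\lesssim\delta_n^{-1}\|\phi\|_A^2 .
\]
If $\mu>1$, take $w_k=Q_k\phi$ in \eqref{eq:norm}. By \eqref{eq:Q} and \eqref{eq:sum},
\[
\|w_k-w_{k-1}\|_{(k)}+\|w_{k-1}\|_A\lesssim\|\phi\|_A+D_{k-1}(\phi).
\]
We estimate $D_{k-1}(\phi)$ both by Theorem~\ref{thm:korn} and by $D_1(\phi)$, and find
\[
\tn{\phi}_\mu^2\lesssim\sum_{s\ge0}\mu^{-s}\min\{4^{rs},\delta_n^{-1}\}\,\|\phi\|_A^2\lesssim\Phi_\mu(\delta_n)^{-1}\|\phi\|_A^2 .
\]
The last step splits the sum into two geometric sums at $4^{rs}\eqsim\delta_n^{-1}$. In both cases, Theorem~\ref{thm:norm} and the min-max principle for $T_J^{-1}$ give $\lambda_n\gtrsim\Phi_\mu(\delta_n)$.

We now bound $\lambda_n$ from above. Let $l=l(n)$ and $L=J-l$. Since $\lambda_n\le1$, we may assume that $\mu\le4^r$ and $L\ge L_0$. We claim that
\begin{equation}\label{eq:claim}
D_l(\phi)^2\lesssim4^{rL}\Phi_\mu(4^{-rL})\,\tn{\phi}_\mu^2\qquad\forall\,\phi\in\cK_J .
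\end{equation}
Let $(w_k)$ attain \eqref{eq:norm}. For $l\le k<J$, \eqref{eq:sum} gives
\begin{equation}\label{eq:tail}
D_l(\phi-w_k)^2\lesssim\sum_{j>k}\|w_j-w_{j-1}\|_{(j)}^2\le\mu^{J-k}\tn{\phi}_\mu^2 .
\end{equation}
If $\mu<4^r$, then $4^{rL}\Phi_\mu(4^{-rL})=\mu^L$, and \eqref{eq:claim} is the case $k=l$. If $\mu=4^r$, we add Theorem~\ref{thm:korn} for $w_k$ to \eqref{eq:tail} and get
\[
D_l(\phi)^2\lesssim4^{rL}\mu^{k-J}\|w_k\|_A^2+\mu^{J-k}\tn{\phi}_\mu^2 .
\]
Summing over $k=l,\dots,J-1$ yields $L\,D_l(\phi)^2\lesssim4^{rL}\tn{\phi}_\mu^2$, which is \eqref{eq:claim} again.

The subspace of Lemma~\ref{lem:slow}(a) has dimension at least $n$. On it,
\[
\|\phi\|_A^2\lesssim4^{-rL}D_l(\phi)^2\lesssim\Phi_\mu(4^{-rL})\tn{\phi}_\mu^2\lesssim\Phi_\mu(\delta_n)\,T_J^{-1}[\phi].
\]
The min-max principle gives $\lambda_n\lesssim\Phi_\mu(\delta_n)$.
\end{proof}

We call a method \emph{uniform} if its contraction number is bounded away from one for all $\nu\in[0,1)$ and all $J$.

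\begin{corollary}\label{cor:threshold}
Fix $\cT_1$, $r$ and $m$.
\begin{enumerate}[\rm(a)]
\item The $\gamma$-cycle is uniform if and only if $\gamma>4^r$.
\item For $r=1$, the cycle with the polynomial \eqref{eq:qstar} is uniform and has linear cost.
\item For $r\ge2$, no cycle \eqref{eq:cycle} whose polynomials have degree at most three, vanish at $0$ and map $[0,1]$ into $[0,1]$ is uniform. This holds even if the polynomials depend on $k$, $J$ and $\nu$.
\end{enumerate}
\end{corollary}
\begin{proof}
Parts (a) and (b) follow from Theorem~\ref{thm:main}. In (c), Markov's inequality gives $q(t)\le9t$ on $[0,1]$. Hence $q\le\tilde q$, where
\[
\frac1{\tilde q(t)}=\frac9{10}\cdot\frac1{9t}+\frac1{10}\cdot1=\frac1{10t}+\frac1{10}.
\]
We still have $R_k\le T_k\le I$, and now $T_k\le R_k+G_k^*\tilde q(T_{k-1})P_{k-1}G_k$. So the recursion in the proof of Theorem~\ref{thm:norm} holds as a lower bound for $T_k^{-1}$, with $\mu=10$ and $g=1/10$. It gives $T_J^{-1}[\phi]\gtrsim\tn{\phi}_{10}^2$. The second half of the last proof then yields $\lambda_1\lesssim\Phi_{10}(\delta_1)$. This tends to zero with $\delta_1$, because $10<4^r$.
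\end{proof}

\begin{remark}\rm
Line relaxation, or relaxation on a boundary strip of a fixed number of elements in width, does not remove the threshold. Replace the patches by any blocks that span $\cS_k$, have bounded overlap and satisfy $|\chi|_1\lesssim\|\dbar\chi\|_0$. Lines and strips that do not fill $\Omega$ have the last property, by the argument for \eqref{eq:local} applied along short chains of triangles leading out of the block. Lemma~\ref{lem:smoother} uses only the overlap. For $\mu>1$, the bound $D_l(\phi-w_k)^2\lesssim\mu^{J-k}\tn{\phi}_\mu^2$ follows from the triangle inequality, since the weights are geometric. So $\lambda_n\lesssim\Phi_\mu(\delta_n)$ persists for $\mu>1$. The V-cycle is no faster than the W-cycle. $\Box$
\end{remark}

\begin{remark}\rm
For a fully clamped plate with constant $\nu$, the exact deflection does not depend on $\nu$, although the moment does. This is no longer so when part of the boundary is free, and one clamped side is enough for the slowdown. Suppose that the potentials must vanish on some, but not all, sides of $\Omega$, as they do for a cantilever. The bound $T_J^{-1}[\phi]\gtrsim\tn{\phi}_\mu^2$ is unaffected, since restricting the spaces only increases \eqref{eq:norm}. In Lemma~\ref{lem:slow}, use the single function $F_0$ at an unconstrained side, multiplied by a fixed cutoff. The cutoff changes $F_0$ by $O(H^2)$ in $H^{r+1}(\Omega)$, and $H\to0$ when $J\to\infty$ with $\nu$ fixed. Hence $\limsup_{J\to\infty}\lambda_1\lesssim\Phi_\mu(1-\nu)$. $\Box$
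\end{remark}

\subsection{Two-Level Methods}
Let $\cS'$ be either $\cS_{J-1}$ or the space of continuous piecewise linear fields on $\cT_J$. The second choice uses the lowest order HHJ method as the coarse level. Let $P'$ be the $A$-orthogonal projection onto $\cS'/\Pbar$, and define $T$ by $I-T=G_J^*(I-P')G_J$.

\begin{theorem}\label{thm:twolevel}
Let $\nu\in[0,1)$ be constant and $J\ge2$. If $\cS'=\cS_{J-1}$, then $\lambda_{\min}(T)\eqsim1$. If $r\ge2$ and $\cS'$ is the piecewise linear space, then
\[
\lambda_{\min}(T)\eqsim\frac{1-\nu}{h^2+(1-\nu)^{1/r}} .
\]
\end{theorem}
\begin{proof}
Put $D'(\phi)=\min_{w\in\cS'}|\phi-w|_1$. We have
\[
T^{-1}[\phi]\eqsim\min_{w\in\cS'}\big(\|\phi-w\|_{(J)}^2+\|w\|_A^2\big)\eqsim\|\phi\|_A^2+D'(\phi)^2 .
\]
The first equivalence follows from $T=R_J+G_J^*P'G_J$, \eqref{eq:inverse} and Lemma~\ref{lem:smoother}. The second follows from \eqref{eq:sum} and Lemma~\ref{lem:smoother}, with $w$ the $L^2$ projection of $\phi$ for the upper bound. For $\cS'=\cS_{J-1}$, Theorem~\ref{thm:korn} finishes the proof.

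In the second case, we must show that
\begin{equation}\label{eq:sup}
\sup_{\phi\in\cK_J\setminus\{0\}}\frac{D'(\phi)}{\|\phi\|_A}\eqsim\varepsilon^{-1/2}\big(h+\varepsilon^{1/(2r)}\big).
\end{equation}
Let $\|\phi\|_A=1$. By \eqref{eq:energy}, we can choose the potential so that $\|\phi\|_1\lesssim\varepsilon^{-1/2}$. Put $d_1=Q_1\phi$ and $d_k=(Q_k-Q_{k-1})\phi$. By \eqref{eq:Q} and Theorem~\ref{thm:korn}, $|d_1|_1\lesssim\varepsilon^{-1/2}$ and $|d_k|_1\lesssim\min\{2^{r(J-k)},\varepsilon^{-1/2}\}$ for $k\ge2$. Linear interpolation on $\cT_J$ and the inverse inequality on $\cT_k$ give $D'(d_k)\lesssim2^{k-J}|d_k|_1$. Since $r\ge2$, summing over $k$ proves the upper bound in \eqref{eq:sup}.

For the lower bound we use \eqref{eq:eta} for degree one. The function $\phi=z^2$ has $D'(\phi)\gtrsim h$ and $\|\phi\|_A^2\lesssim\varepsilon$. Next let $F=\exp(tz/h)$ with $t=c\,\varepsilon^{1/(2r)}$ and $0<c\le1$, and let $\phi\in\cS_J$ interpolate $F$. Then $D'(F)\gtrsim t|F|_1$ and $|F-\phi|_1\lesssim t^r|F|_1$. For a small fixed $c$, it follows that $D'(\phi)\gtrsim t|F|_1$ and $\|\phi\|_A^2\lesssim\varepsilon|F|_1^2$. These two functions give the two terms of \eqref{eq:sup}.
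\end{proof}

\subsection{Arbitrary Sequences of Patch Solves}
Let $W(\nu,J)$ be the least number of factors $I-P_{k,i}$, $2\le k\le J$, in any product $E$ of such factors and of coarse solves $I-P_1$ that satisfies $\|E\|_A\le1/2$ on $\cK_J$. Coarse solves are free, and the product may depend on $\nu$. This class includes repeated F-cycles, variable V-cycles and any amount of extra relaxation near the boundary.

The lower bound below is a Bernstein inequality in the sense of nonlinear approximation (cf.~\cite{DeVore}): a short sum of patch functions of small energy has a small Besov seminorm, and the slow mode does not.

\begin{theorem}\label{thm:count}
Let $\nu\in[0,1)$ be constant, $J\ge2$ and $\delta=\min\{1,1-\nu+h^{2r}\}$. Then
\[
W(\nu,J)\gtrsim h^{-2}+
\begin{cases}
h^{-1}\delta^{-1/2}(1+|\log\delta|)^2, & r=1,\\
h^{-1}\delta^{-1+1/(2r)}, & r\ge2.
\end{cases}
\]
If $1-\nu\le h^{2r}$, this bound is attained. With $N=\dim\cK_J$, we then have $W(\nu,J)\eqsim N\log^2N$ for $r=1$ and $W(\nu,J)\eqsim N^r$ for $r\ge2$.
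\end{theorem}
\begin{proof}
Let $E=\prod_j(I-\Pi_j)$ contain $W$ patch solves and satisfy $\|E\|_A\le1/2$. By Lemma~\ref{lem:product}, $\sum_j\Pi_j\ge\frac3{16}I$. So the ranges of the $\Pi_j$ span $\cK_J$. Since the patch spaces have bounded dimension, $W\gtrsim\dim\cK_J-\dim\cK_1\gtrsim h^{-2}$. By \eqref{eq:inverse}, every $\phi\in\cK_J$ can also be written as
\begin{equation}\label{eq:atoms}
\phi=\sum_j\chi_j,\qquad\chi_j\in\operatorname{range}\Pi_j,\qquad\sum_j\|\chi_j\|_A^2\le\frac{16}3\|\phi\|_A^2 .
\end{equation}

Consider the seminorm $\mathcal B(\phi):=\sum_{k=1}^J\sum_{K\in\cT_k}\eta_K(\phi)$, which vanishes on $\cS_1$. Let $\chi\in\cS_{s,i}$ with $s\ge2$. The levels $k\ge s$ contribute nothing to $\mathcal B(\chi)$. On a level $k<s$, only boundedly many triangles contribute, and by \eqref{eq:local} each gives at most $h_k^{-1}\|\chi\|_0\lesssim2^{k-s}\|\chi\|_A$. Hence $\mathcal B(\chi)\lesssim\|\chi\|_A$. From \eqref{eq:atoms} and the Cauchy-Schwarz inequality,
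\begin{equation}\label{eq:bernstein}
\mathcal B(\phi)^2\lesssim W\|\phi\|_A^2\qquad\forall\,\phi\in\cK_J .
\end{equation}

Let $l=l(1)$ and $L=J-l$. If $L<L_0$, then $\delta\eqsim1$ and the bound $W\gtrsim h^{-2}$ suffices. Otherwise we insert the function $\phi_*$ of Lemma~\ref{lem:slow}(b) into \eqref{eq:bernstein} and obtain
\[
W\gtrsim2^l\,\delta^{-1}\Big(\sum_{s=0}^{L-L_0}2^{(1-r)s}\Big)^2 .
\]
By \eqref{eq:level}, $2^l\eqsim h^{-1}\delta^{1/(2r)}$ and $L-L_0+1\eqsim1+|\log\delta|$. This proves the lower bound.

For the upper bound, note that a $\gamma$-cycle with $m=1$ is a product of the allowed kind with $O(\sum_k\gamma^{J-k}4^k)$ patch solves. By Theorem~\ref{thm:main}, $O(1/\Phi_\gamma(h^{2r}))$ such cycles halve the error, for every $\nu$. For $r=1$, take $\gamma=4$, which needs $O(J)$ cycles of $O(J4^J)$ solves each. For $r\ge2$, take $\gamma=5$, which needs $O((4^r/5)^J)$ cycles of $O(5^J)$ solves each. Since $N\eqsim4^J$, the totals are $O(N\log^2N)$ and $O(N^r)$. They match the lower bound when $\delta\eqsim h^{2r}$.
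\end{proof}

\section{Conclusion}
For clamped plates with constant Poisson ratio and uniformly refined meshes, we have determined how far the uniform convergence of the HHJ multigrid method extends toward $\nu=1$. There are three findings.
\begin{enumerate}[(1)]
\item The V-cycle converges uniformly in the mesh size on every interval $0\le\nu\le\nu_0<1$, but not on $[0,1)$. One minus its contraction number has the exact order $1-\nu+h^{2r}$.
\item The two-grid method is uniform on $[0,1)$, but a $\gamma$-cycle is uniform only for $\gamma>4^r$. No sequence of exact patch solves is both uniform and of linear cost.
\item Overweighting the coarse corrections gives a uniform cycle of linear cost for $r=1$. For $r\ge2$, no cycle in the polynomial class of Corollary~\ref{cor:threshold}(c) does so.
\end{enumerate}
The lower bounds concern the nested finite element hierarchy. They do not exclude solvers that use other coarse spaces, or exact solves on boundary layers that widen as $\nu\to1$. Whether such a solver can be uniform at linear cost for $r\ge2$ remains open.

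\end{document}
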